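# ONE POTENTIAL FOR FEDSGM: A SHORT CONVERGENCE PROOF FOR CONSTRAINED, COMPRESSED, MULTI-STEP FEDERATED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main convergence theorem for FEDSGM, the federated switching gradient method with local updates, bidirectional error feedback, and partial participation. The original analysis treats four regimes separately. We derive all four from one inequality, based on the observation that a projection changes the usual error-feedback potential by at most one small inner product. The proof applies to the original step sizes and thresholds, and it also permits smaller constants, which remove the $\sqrt E$ loss attributed to $E$ local steps. Three details of the printed full-participation statement are false when read literally. We give a counterexample to each and prove the corrected statements.

## 1 INTRODUCTION

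This paper concerns the federated problem

$$w^*\in\underset{w\in\mathcal X}{\arg\min}\Big\{f(w):=\tfrac1n\sum_{j=1}^n f_j(w)\quad\text{s.t.}\quad g(w):=\tfrac1n\sum_{j=1}^n g_j(w)\le0\Big\},\tag{1}$$

in which client $j$ holds convex, possibly non-smooth functions $f_j,g_j$, and $\mathcal X\subseteq\mathbb R^d$ is closed and convex. FEDSGM (Upadhyay et al., 2026a) solves (1) with the switching rule of Polyak (1967): it descends on $f$ when the constraint appears nearly satisfied, and on $g$ otherwise. Theorem 1 of that paper, which we call *the original theorem*, gives an $\mathcal O(1/\sqrt T)$ rate up to the error in estimating $g$. A proof has to control **three effects**.

• **Compression under projection.** Error feedback (EF) is usually analyzed through a virtual iterate that follows the uncompressed recursion exactly. Projection onto $\mathcal X$ breaks this identity.

• **Displaced subgradients.** Local steps and downlink compression move the clients away from the server's iterate.

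• **Client sampling.** Both the update and the switching decision are noisy, and inactive clients hold stale residuals.

**Limitations of existing analyses.** The original theorem is assembled from four theorems and five lemmas (Theorems 3, 4, 6, 7 and Lemmas 1, 2, 4, 7, 9 there). When projection and compression occur together, that proof gives up the virtual iterate. It splits an inner product into five terms and sums one of them by parts. Other treatments of EF with a domain constraint change the algorithm so that projections do not accumulate (Gao et al., 2025; Yang et al., 2026; Upadhyay et al., 2026b), and therefore do not prove this theorem. Appendix C discusses these works and the ideas we borrow.

**Contributions**

1. **One argument for all regimes.** We keep the virtual iterate through the projection. The proof consists of an induction on the compression errors, a one-round inequality, and a summation. The only results quoted are the standard concentration bounds stated in Section 2.

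2. **Smaller constants.** Our constant is linear in $E$ rather than quadratic, and three terms of the original partial-participation bound disappear.

3. **The scope of the theorem.** We correct three details of the full-participation statement. In particular, with a projection, the constant must be of order $q^{-2}$ in the uplink accuracy $q$, which is the order we obtain.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** Rounds are indexed by $t\in[T]:=\{0,\dots,T-1\}$, and $\mathcal S_t$ is the set of $m$ clients active in round $t$. The Euclidean projection is $\Pi_{\mathcal X}$, and $\nabla$ is a fixed selection of subgradients. We put $\chi=0$ if $\mathcal X=\mathbb R^d$ and $\chi=1$ otherwise. The server's estimate of $g(w_t)$ is $\hat G(w_t)$, with error $\zeta_t:=\hat G(w_t)-g(w_t)$. When $m=n$, we have $\zeta_t=0$. A point $w$ is an *$\epsilon$-solution* if $f(w)-f(w^*)\le\epsilon$ and $g(w)\le\epsilon$. Throughout, $w_0\in\mathcal X$, $\|w_0-w^*\|\le D$, and $D,G>0$.

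We use the four assumptions of the original theorem.

**Assumption 1.** *All $f_j$ and $g_j$ are convex and $G$-Lipschitz.*

Local iterates are not projected, so this property is needed outside $\mathcal X$ too, and the original proof uses it there. We take it on $\mathbb R^d$, so all subgradients have norm at most $G$. A function $h$ given only on $\mathcal X$ has such an extension, namely $\inf_{u\in\mathcal X}\{h(u)+G\|\cdot-u\|\}$.

**Assumption 2.** *The diameter of $\mathcal X$ is at most $D$.*

**Assumption 3.** *There are $q,q_0\in(0,1]$ such that, for every input $u$, the client compressors satisfy $\mathbb E\|\mathcal C_j(u)-u\|^2\le(1-q)\|u\|^2$ and the server compressor satisfies $\mathbb E\|\mathcal C_0(u)-u\|^2\le(1-q_0)\|u\|^2$. The expectation is over the fresh randomness of the call, if any.*

**Assumption 4.** *Given the history before round $t$, the set $\mathcal S_t$ is a uniform $m$-subset, $\zeta_t$ is $\sigma^2/m$-sub-Gaussian, and the constraint evaluation is independent of the gradient computation.*

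The last clause means that $\hat G(w_t)$ is conditionally independent of the averaged updates that $\mathcal S_t$ would return for $f$ and for $g$. It holds, for example, when the constraint is queried on a separate sample of clients.

**Concentration.** A variable $Y$ is *$V$-sub-Gaussian* if $\mathbb Ee^{sY}\le e^{s^2V/2}$ for all real $s$. Chernoff's bound then gives $\mathbb P(Y>\sqrt{2V\ell})\le e^{-\ell}$ for $\ell>0$. If $m$ out of $n$ numbers in $[-B,B]$ are drawn uniformly without replacement, their centered mean is $B^2/m$-sub-Gaussian (Hoeffding's lemma together with Theorem 4 of Hoeffding, 1963).

## 3 FEDSGM WITH HARD SWITCHING

We first recall the method. Running it without compression is the same as taking identity compressors, with $q=q_0=1$.

---

**Algorithm 1** FEDSGM, hard switching (Upadhyay et al., 2026a)

Start from $x_0=w_0$ and $e_j^0=0$. In round $t$:

1. **Switch.** If $\hat G(w_t)\le\epsilon$, put $h_j^t=f_j$ and $h^t=f$. Otherwise put $h_j^t=g_j$ and $h^t=g$.
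2. **Local steps.** From $w_{j,0}^t=w_t$, set $\nu_{j,\tau}^t=\nabla h_j^t(w_{j,\tau}^t)$ and $w_{j,\tau+1}^t=w_{j,\tau}^t-\eta\nu_{j,\tau}^t$ for $0\le\tau<E$. Let $\Delta_j^t=\sum_{\tau=0}^{E-1}\nu_{j,\tau}^t$.
3. **Uplink.** For $j\in\mathcal S_t$, set $v_j^t=\mathcal C_j(e_j^t+\Delta_j^t)$ and $e_j^{t+1}=e_j^t+\Delta_j^t-v_j^t$. Other clients keep $e_j^{t+1}=e_j^t$.
4. **Server.** Set $v_t=\frac1m\sum_{j\in\mathcal S_t}v_j^t$ and $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta v_t)$.
5. **Downlink.** Set $w_{t+1}=w_t+\mathcal C_0(x_{t+1}-w_t)$.

---

Only active clients execute step 2, but the analysis uses $\Delta_j^t$ for every $j$. The output is $\bar w:=\frac1{|\mathcal A|}\sum_{t\in\mathcal A}w_t$, where $\mathcal A:=\{t\in[T]:\hat G(w_t)\le\epsilon\}$.

**Theorem 1.** ***(Hard Switching)*** *Let Assumptions 1 and 3 hold. Take any*

$$\Gamma\ \ge\ \Gamma_*:=2E+\frac nm\,\frac{2E\sqrt{1-q}}{q}\Big(1+\frac{4\chi}q\Big)+\frac{8E\sqrt{1-q_0}}{q_0q},$$

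*and set $\eta=\sqrt{\frac{D^2}{2G^2ET\Gamma}}$ and $\epsilon_0=\sqrt{\frac{2D^2G^2\Gamma}{ET}}$.*

• ***Full Participation*** *($m=n$). Let $\epsilon\ge\epsilon_0$. For deterministic compressors, $\mathcal A\ne\emptyset$ and $\bar w$ is an $\epsilon$-solution. For randomized compressors, this conclusion holds with probability greater than $1-\Gamma_*/\Gamma$. Moreover, $g(\bar w)\le\epsilon$ whenever $\mathcal A\neq\emptyset$, and*

$$\mathbb E\big[\,|\mathcal A|\,(f(\bar w)-f(w^*))\big]<\epsilon\,\mathbb E|\mathcal A|,\tag{2}$$

*where the integrand is zero if $\mathcal A=\emptyset$.*

• ***Partial Participation*** *($m<n$). Let Assumptions 2 and 4 also hold, let the compressors be deterministic, and let $\delta\in(0,1)$. Suppose $\epsilon\ge\epsilon_0+\lambda_1+\lambda_2$, where*

$$\lambda_1=\frac{4GD}{\sqrt{mT}}\sqrt{2\log\frac3\delta},\qquad\lambda_2=2\sigma\sqrt{\frac2m\log\frac{6T}\delta}.$$

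*Then, with probability at least $1-\delta$, we have $\mathcal A\ne\emptyset$,*

$$f(\bar w)-f(w^*)\le\epsilon,\qquad\text{and}\qquad g(\bar w)\le\epsilon+\lambda_3,\quad\text{where }\lambda_3=\sqrt{\frac{3\sigma^2}m\log\frac T\delta}.$$

Appendix A contains the whole proof. We now compare the statement with the original theorem, case by case.

**No compression**, i.e., $q=q_0=1$: Here $\Gamma_*=2E$, so the original choice $\Gamma=2E^2$ is covered for every $m$ and $\mathcal X$. The choice $\Gamma=\Gamma_*$ gives $\epsilon_0=2DG/\sqrt T$ in place of $2DG\sqrt{E/T}$. With compression, the choice $\Gamma=\Gamma_*$ likewise makes $\epsilon_0$ independent of $E$.

**Partial participation**, i.e., $m<n$: The original theorem uses

$$\Gamma=2E^2+16E\frac nm\frac{\sqrt{10(1-q)(1-q_0)}}{q_0q^2}+\frac{8E\sqrt{10(1-q_0)}}{q_0q}+\frac{20E}{q^2}+\frac nm\frac{4E\sqrt{10(1-q)}}{q^2}$$

and $\epsilon=\epsilon_0+\frac nm\frac{2DG\sqrt{1-q}}{qT}+\lambda_1+\lambda_2$. Since $2(1+4/q)\le10/q\le4\sqrt{10}/q$, the first, third, and fifth terms of this $\Gamma$ already dominate $\Gamma_*$. The original statement therefore follows with its exact constants. The other two terms of $\Gamma$ and the $1/T$ term of $\epsilon$ are unnecessary.

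**Full participation**, i.e., $m=n$: The original theorem uses $\epsilon=\epsilon_0$ and

$$\Gamma_{\rm full}=2E^2+\frac{2E\sqrt{1-q}}q+\frac{4E\sqrt{10(1-q_0)}}{q_0q}.$$

Its detailed versions (Theorems 3 and 6 there) take $\mathcal X=\mathbb R^d$. In that case $\Gamma_{\rm full}\ge\Gamma_*$ term by term, and Theorem 1 applies. We depart from the wording in the original main text at three points, each forced by a counterexample in Appendix B.

1. The feasibility conclusion is printed as $g(\bar w)-g(w^*)\le\epsilon$. It should read $g(\bar w)\le\epsilon$, as in that paper's definition of an $\epsilon$-solution.
2. For randomized compressors, the conclusion cannot hold surely. The original proof takes an expectation and then omits it from the notation. Retaining it gives (2).
3. The restriction $\mathcal X=\mathbb R^d$ is missing from the main text and cannot be dropped. For general $\mathcal X$, Theorem 1 shows that adding $8E\sqrt{1-q}/q^2$ to $\Gamma_{\rm full}$ suffices.

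**Principal simplification**: The virtual iterate need not follow an exact recursion, nor lie in $\mathcal X$. Only its distance to $w^*$ matters. Shifting two points by the same residual changes the difference of their squared distances to $w^*$ by one inner product, so nonexpansiveness of $\Pi_{\mathcal X}$ still applies; see (4). We also measure every subgradient against the server's point $x_t$. Local drift and downlink error then enter through one triangle inequality, and the sampling noise is bounded because $x_t\in\mathcal X$.

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORKS

One potential handles local steps, bidirectional compression, projection, and client sampling in FEDSGM. Like the original theorem, our result needs convexity and, under partial participation, deterministic compressors and an independent switching decision. Our example showing that $q^{-2}$ is necessary uses a specially constructed compressor. We leave open whether Top-$K$ admits a better bound, and whether the factor $n/m$ is necessary.

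# APPENDIX

## A THEOREMS AND LEMMAS

### A.1 LEMMAS

Write $a=2\sqrt{1-q}/q$, $a_0=2\sqrt{1-q_0}/q_0$, and $b=4/q$, so that $\Gamma_*=E\big(2+\frac nma(1+\chi b)+a_0b\big)$. Assumption 1 gives $\|\Delta_j^t\|\le EG$.

**Lemma 1** (Compression Errors). *Under Assumptions 1 and 3 with deterministic compressors, for all $j$ and $t$,*

$$\|e_j^t\|\le aEG,\qquad\|v_t\|\le bEG,\qquad\|x_t-w_t\|\le a_0b\,\eta EG.$$

*For randomized compressors and $m=n$, the same bounds hold in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$.*

*Proof.* From $2\sqrt{1-q}\le2-q$ we get $1+a\le2/q$. Hence $\sqrt{1-q}\,(1+a)\le a$ and $1+2a\le b$. Likewise, $\sqrt{1-q_0}\,(1+a_0)\le a_0$.

Both errors start at zero, and inactive clients keep their residuals. The three claims now follow in turn, by induction on $t$, from the following bounds, in which $j\in\mathcal S_t$:

$$\begin{aligned}
\|e_j^{t+1}\|&\le\sqrt{1-q}\,\big(\|e_j^t\|+EG\big),\\
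\|v_j^t\|&\le EG+\|e_j^t\|+\|e_j^{t+1}\|,\\
\|x_{t+1}-w_{t+1}\|&\le\sqrt{1-q_0}\,\|x_{t+1}-w_t\|\le\sqrt{1-q_0}\,\big(\|x_t-w_t\|+\eta\|v_t\|\big).
\end{aligned}$$

The last step uses $x_t\in\mathcal X$ and nonexpansiveness of $\Pi_{\mathcal X}$. For randomized compressors and $m=n$, each line holds in the root-mean-square norm. $\square$

Define the averaged updates and the sampling noise by

$$\Delta_t=\frac1m\sum_{j\in\mathcal S_t}\Delta_j^t,\qquad\bar\Delta_t=\frac1n\sum_{j=1}^n\Delta_j^t,\qquad\xi_t=\frac1E\langle\bar\Delta_t-\Delta_t,\,x_t-w^*\rangle.$$

The potential includes the residuals of all clients, active or not:

$$e_t=\frac1m\sum_{j=1}^ne_j^t,\qquad\Phi_t=\|x_t-\eta e_t-w^*\|^2.$$

**Lemma 2** (One Round). *Under Assumption 1, for every realization of the sampling and the compressors,*

$$h^t(w_t)-h^t(w^*)\le\frac{\Phi_t-\Phi_{t+1}}{2\eta E}+\xi_t+R_t,\tag{3}$$

*where $R_t:=\frac32\eta EG^2+\eta G\|e_t\|+\frac{\chi\eta}E\|e_{t+1}\|\|v_t\|+G\|x_t-w_t\|$.*

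*Proof.* **Server.** Let $y=x_t-\eta v_t$. Step 3 of the algorithm gives $v_t=\Delta_t+e_t-e_{t+1}$, that is, $y-\eta e_{t+1}=x_t-\eta e_t-\eta\Delta_t$. Therefore

$$\begin{aligned}
\Phi_{t+1}-\|x_t-\eta e_t-\eta\Delta_t-w^*\|^2
&=\underbrace{\|x_{t+1}-w^*\|^2-\|y-w^*\|^2}_{\le\,0}+2\eta\langle e_{t+1},y-x_{t+1}\rangle\\
&\le2\chi\eta^2\|e_{t+1}\|\|v_t\|,
\end{aligned}\tag{4}$$

because $\|y-x_{t+1}\|=\operatorname{dist}(y,\mathcal X)\le\chi\|y-x_t\|$. Expand the square on the left, use $\|\Delta_t\|\le EG$, and divide by $2\eta E$:

$$\frac1E\langle\Delta_t,x_t-w^*\rangle\le\frac{\Phi_t-\Phi_{t+1}}{2\eta E}+\frac12\eta EG^2+\eta G\|e_t\|+\frac{\chi\eta}E\|e_{t+1}\|\|v_t\|.\tag{5}$$

**Clients.** Since $\|w_{j,\tau}^t-w_t\|\le\tau\eta G$, Lipschitz continuity and convexity give

$$\begin{aligned}
h_j^t(w_t)-h_j^t(w^*)&\le\tau\eta G^2+\langle\nu_{j,\tau}^t,\,w_{j,\tau}^t-w^*\rangle\\
&\le2\tau\eta G^2+G\|x_t-w_t\|+\langle\nu_{j,\tau}^t,\,x_t-w^*\rangle.
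\end{aligned}$$

Average over all $n$ clients and over $0\le\tau<E$:

$$h^t(w_t)-h^t(w^*)\le\eta EG^2+G\|x_t-w_t\|+\xi_t+\frac1E\langle\Delta_t,x_t-w^*\rangle.$$

Substituting (5) proves (3). $\square$

### A.2 PROOF OF THEOREM 1

The step size satisfies $\frac{D^2}{2\eta ET}=\eta G^2\Gamma=\frac{\epsilon_0}2$. For deterministic compressors, Lemma 1 gives

$$R_t\le\eta EG^2\Big(\frac32+\frac nma(1+\chi b)+a_0b\Big)<\frac{\Gamma_*}\Gamma\cdot\frac{\epsilon_0}2\le\frac{\epsilon_0}2.\tag{6}$$

For $t\notin\mathcal A$, the left side of (3) is at least $g(w_t)>\epsilon-\zeta_t$. Sum (3) over $t$, use $\Phi_0\le D^2$, and subtract $T\epsilon$:

$$\sum_{t\in\mathcal A}\big(f(w_t)-f(w^*)-\epsilon\big)\le T\Big(\frac{\epsilon_0}2-\epsilon\Big)+\sum_tR_t+\sum_t\xi_t+\sum_{t\notin\mathcal A}\zeta_t.\tag{7}$$

If the right side is negative, then $\mathcal A\ne\emptyset$, since an empty sum is zero, and Jensen's inequality gives $f(\bar w)-f(w^*)<\epsilon$. Whenever $\mathcal A\ne\emptyset$, Jensen's inequality also gives

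$$g(\bar w)\le\epsilon+\max_t(-\zeta_t).\tag{8}$$

**Full participation.** Here $\xi_t=\zeta_t=0$. For deterministic compressors, (6) makes the right side of (7) negative, and we are done.

For randomized compressors, Lemma 1 and Cauchy–Schwarz give (6) with $\mathbb ER_t$ in place of $R_t$. By Markov's inequality, $\sum_tR_t<T\epsilon_0/2$ with probability greater than $1-\Gamma_*/\Gamma$, and the right side of (7) is then negative. Its expectation is also negative, which gives (2) by Jensen's inequality.

**Partial participation.** Condition on the history and on the switching decision in round $t$. By Assumption 4, $\xi_t$ is distributed as the centered mean of a uniform $m$-sample from the $n$ numbers $-\langle\Delta_j^t,x_t-w^*\rangle/E$. These lie in $[-GD,GD]$ because $x_t\in\mathcal X$. Thus $\xi_t$ is conditionally $G^2D^2/m$-sub-Gaussian, and by the tower property $\sum_t\xi_t$ is $TG^2D^2/m$-sub-Gaussian. Chernoff's bound and a union bound yield

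$$\mathbb P\Big(\sum_t\xi_t>T\lambda_1\Big)\le\Big(\frac\delta3\Big)^{16},\qquad
\mathbb P\big(\max_t\zeta_t>\lambda_2\big)\le T\Big(\frac\delta{6T}\Big)^4,\qquad
\mathbb P\big(\max_t(-\zeta_t)>\lambda_3\big)\le T\Big(\frac\delta T\Big)^{3/2}.$$

Outside the first two events, the right side of (7) is less than $T(\epsilon_0+\lambda_1+\lambda_2-\epsilon)\le0$. Outside the third as well, (8) gives $g(\bar w)\le\epsilon+\lambda_3$.

For $T\ge2$, the three probabilities sum to at most $\delta(3^{-16}+6^{-4}+2^{-1/2})<\delta$. For $T=1$, the third event can be ignored, because $g(w_0)\le GD\le\epsilon_0$. $\square$

## B COUNTEREXAMPLES TO THE LITERAL READINGS

These examples justify the three corrections in Section 3 and play no part in the proof. In each, $n=m=E=G=1$ and $\mathcal C_0$ is the identity.

**Example 1 (The bound on $g(\bar w)-g(w^*)$).** Take $\mathcal X=[-1,0]$, $f(w)=w/10$, $g(w)=w$, $w_0=0$, $T=16$, and no compression. Then $w^*=-1$, and the original parameters are $\eta=1/8$ and $\epsilon=1/2$. Every round lies in $\mathcal A$, and $w_t=-t/80$. Hence $g(\bar w)-g(w^*)\ge4/5>\epsilon$.

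**Example 2 (A sure guarantee with randomized compressors).** Take $f(w)=g(w)=|w|$ on $\mathbb R$ and $w_0=1$. Let $\mathcal C_1(u)$ equal $u$ or $0$ with equal probability, so that $q=1/2$. With probability at least $2^{-T}$, the iterate never moves. On this event, $\mathcal A=\emptyset$ once $T$ is large enough that $\epsilon<1$.

**Example 3 (The constant $\Gamma_{\rm full}$ with a projection).** Fix an integer $L\ge20$ and put $q=1/(2L+2)$. Write $w=(\alpha,\beta)\in\mathbb R^2$, and take

$$f(w)=g(w)=\alpha,\qquad\mathcal X=\{w:L|\beta|\le\alpha\},\qquad w^*=0.$$

Given $\Gamma>0$, choose $T$ with $D:=\sqrt{2T\Gamma}\ge L^2$, and start at $w_0=(D,0)$. Then $\eta=1$, the threshold is $\epsilon=\epsilon_0=2\Gamma$, and every update is $\Delta=(1,0)$.

*The compressor.* Let $s_t=\min\{t/4,L\}$ and $r_t=s_t\,(1,(-1)^t)$. Define $\mathcal C_1(r_t+\Delta)=r_t+\Delta-r_{t+1}$, and let $\mathcal C_1$ be the identity elsewhere. This is well defined because $r_t$ determines $r_{t+1}$. It satisfies Assumption 3 because

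$$\|r_t+\Delta\|^2-\|r_{t+1}\|^2\ge s_t+\tfrac78\ge q\,(2s_t^2+2s_t+1)=q\,\|r_t+\Delta\|^2.$$

By induction, $e_t=r_t$. The first coordinate of $v_t$ is therefore at most $1$, and $v_t=(1,\pm2L)$ for $t\ge4L$.

*The trajectory.* The first coordinate of $\Pi_{\mathcal X}(y_1,y_2)$ is

$$\max\Big\{0,\ y_1,\ \frac{y_1+|y_2|/L}{1+L^{-2}}\Big\}.$$

Hence $\alpha_{t+1}\ge\alpha_t-1$ in every round, so $\alpha_t\ge L^2-4L\ge L^2/2$ for $t\le4L$. If $t\ge4L$ and $\alpha_t\le L^2/2$, then $|\beta_t|\le\alpha_t/L$ gives

$$\alpha_{t+1}\ge\frac{\alpha_t-1+(2L-\alpha_t/L)/L}{1+L^{-2}}\ge\alpha_t.$$

It follows that $\alpha_t\ge L^2/2-1$ for all $t$, so $\mathcal A=\emptyset$ whenever $2\Gamma<L^2/2-1$. Since $2\Gamma_{\rm full}\le8L+12<L^2/2-1$, the constant $\Gamma_{\rm full}$ fails, and any valid constant is $\Omega(q^{-2})$. Intersecting $\mathcal X$ with a closed ball that contains $w^*$ and the finite trajectory leaves every iterate unchanged, so the example can be made compact.

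## C RELATED WORKS

**Switching methods.** Dividing the rounds into objective and constraint steps goes back to Polyak (1967), and Lan & Zhou (2020) treat noisy constraint values. The passage from (3) to (7) is this classical argument. Islamov et al. (2025) combine switching with bidirectional EF for $E=1$, $m=n$, and $\mathcal X=\mathbb R^d$. Lemma 1 bounds the same three quantities as their analysis and that of Upadhyay et al. (2026a), using norms in place of squared norms. The martingale treatment of client sampling also follows Upadhyay et al. (2026a). Luo et al. (2026) study a softmax switching method with local steps for minimax problems, without compression.

**Virtual iterates.** Shifting the iterate by the residual is the standard tool for EF (Stich et al., 2018; Karimireddy et al., 2019). Summing all $n$ residuals with weight $1/m$ appears in the partial-participation analyses of Li & Li (2022) and Upadhyay et al. (2026a). Qian et al. (2021) use shifted iterates together with proximal steps for smooth composite problems.

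**EF with a domain constraint.** Gao et al. (2025) explain why a proximal step destroys the exact virtual recursion. They adopt dual averaging, while noting that weaker guarantees are available without it. Yang et al. (2026) adopt follow-the-regularized-leader for the same reason. The successor to FEDSGM (Upadhyay et al., 2026b) keeps an unprojected server state in its compressed branch, takes one step per round, and samples the constraint and update cohorts independently. Example 3 supports these design choices: the projected recursion does converge, but its worst-case constant is of order $q^{-2}$ rather than $q^{-1}$.

### C.1 NOVELTY IN COMPARISON TO EXISTING PROOFS

The algorithm, the original theorem, and the tools credited above are due to others. Our contribution is to apply the projection estimate (4) to the shifted potential of FEDSGM and to measure all client subgradients at $x_t$. This reduces four analyses to the single inequality (3). It removes the summation by parts, the cross terms between downlink error and uplink messages or residuals, and every tuned application of Young's inequality.
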